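\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{hyp}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{example}[prop]{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\meanY}{\overline{Y}_n}
\newcommand{\rhat}{\widehat{r}_n}
\newcommand{\that}{\widehat{\theta}_n}
\newcommand{\se}{\widehat{\mathrm{se}}_n}
\newcommand{\neff}{n_{\mathrm{eff}}}

\title{On the worst-case coverage of the delta method for ratios of expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

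\begin{abstract}
\noindent
Derumigny, Girard and Guyonvarch proposed an index, computed from the denominator alone, to decide whether the delta method can be trusted for a ratio of expectations. We ask what coverage a given value of this index guarantees. For sequences of models, we find the exact worst-case limiting probability that the index accepts an interval which misses the ratio. Only a Lindeberg condition on the residuals is needed, and the denominator is otherwise arbitrary. For residuals that are conditionally Gaussian with arbitrary random scales, we turn the index into an explicit critical value that is valid at every sample size and every confidence level above $68.3\%$. At levels above $91.7\%$, it is the smallest possible at $n-1$ values of the index. One of these values is zero, where we recover the theorem of Bakirov and Sz\'ekely on Student's test. At the $95\%$ level, the proposed rule of thumb has a worst-case error of $6.7\%$ in the first setting and, for large $n$, of almost $11\%$ in the second, where the quantile $1.96$ should be replaced by $2.31$.
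\end{abstract}

\section{Introduction}
\label{sec:intro}

Subgroup means, weighted means and averages over clusters of unequal sizes are all estimated by a ratio of two empirical means. The estimate is usually reported with the interval given by the delta method. This interval can undercover badly when the denominator is noisy, and so practitioners look at the denominator before trusting it. In survey sampling, for example, its coefficient of variation is traditionally required to be below $10\%$ \cite{cochran}.

\medskip

Derumigny, Girard and Guyonvarch \cite{dgg} derived a rule of this kind that depends on the level $1-\alpha$. Their nonasymptotic intervals for $\E[X]/\E[Y]$ exist when $\alpha$ exceeds a threshold, whose empirical counterpart is twice the squared estimated coefficient of variation of $\meanY$. They recommend the delta method when this index is below $\alpha$, and they support the recommendation with simulations. The index, however, comes from a Bienaym\'e--Chebyshev bound for a different interval. This leads to our question: \emph{given the value of the index, how low can the coverage of the delta method be?} We answer it in two settings.

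\medskip

The first is the sequence-of-model framework of \cite{dgg}. We require a Lindeberg condition for the residual $X-\theta Y$, where $\theta$ is the ratio. The denominator may be weak, sparse or heavy-tailed, may depend on the residual in any way, and need not obey any limit theorem. We determine the largest limiting probability that the rule accepts the interval and the interval misses $\theta$. The Gaussian designs simulated in \cite{dgg} turn out to be least favorable among all these sequences.

\medskip

The second setting is nonasymptotic and contains our main result. Given the denominators, the residuals are centered Gaussian variables with arbitrary, possibly random, scales. We obtain a valid critical value by minimizing an explicit function of one variable, which is a number of degrees of freedom. Restricting this variable to the integers gives a lower bound on every valid critical value. The two bounds coincide at a sequence of values of the index. The proof of this last fact rests on a convexity property of Student's quantiles that we have not found in the literature.

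\medskip

Our asymptotic result is related to work on weak instruments, because the index is $2/F$, where $F$ is the first-stage statistic. Following \cite{sy}, Lee, McCrary, Moreira and Porter \cite{lmmp} study the $t$-test combined with a threshold on $F$, in a limit where the numerator and the denominator are jointly Gaussian. The worst-case value in Theorem~\ref{thm:seq} is the one they obtain under perfect correlation. What we add is that no other denominator does worse. General error bounds for the delta method \cite{pm}, and the finite-sample intervals of \cite{dgg2} for means and regression coefficients, require control of moments beyond the second. The recent bounds of \cite{sm} involve the coefficient of variation of the denominator, but concern the variance approximation.

\medskip

The closest antecedent of our nonasymptotic result is due to Bakirov and Sz\'ekely \cite{bs}. They found the worst-case tails of Student's statistic for Gaussian variables with unequal variances, and showed that the usual two-sided test keeps its level when $\alpha\le 0.083$. For us, this is the case of a constant denominator. Its econometric applications either weight all clusters equally \cite{im} or assume that the clusters have asymptotically equal design matrices \cite{bch}. For unequal weights, there are approximations based on adjusted degrees of freedom or on an effective number of clusters \cite{bm,css}. There is also a Cauchy bound for jackknife standard errors, which does not depend on the weights \cite{hansen}. For a given regression design, \cite{pp} give conditions under which a smallest valid critical value exists, and compute it by numerical maximization over the variances. None of these works gives a formula for the worst case when the weights are unequal.

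\medskip

Section~\ref{sec:framework} introduces the notation and the two settings. Section~\ref{sec:seq} treats sequences of models. Section~\ref{sec:construct} constructs the nonasymptotic critical values, and Section~\ref{sec:sharp} studies their optimality. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{Our framework}
\label{sec:framework}

We observe $n\ge2$ pairs $(X_i,Y_i)$. When $\meanY\neq0$, the estimator and its delta-method standard error are
\[
\that:=\frac{\overline X_n}{\meanY},\qquad
\se:=\frac{\big(\sum_{i}(X_i-\that Y_i)^2\big)^{1/2}}{|\sum_i Y_i|}.
\]
We set $I_n(c):=[\that\pm c\,\se]$ and $I_n(\infty):=\Rb$. As in \cite{dgg}, the interval is undefined when $\meanY=0$. Throughout, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $z$ is defined by $\Prob(|Z|>z)=\alpha$. The usual interval is $I_n(z)$.

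\medskip

Let $\|\cdot\|$ be the Euclidean norm and $\one$ the vector of ones. Define
\[
w_i:=\frac{Y_i}{\sum_j Y_j},\qquad
\rhat:=\|w-\one/n\|=\left(\frac{n^{-1}\sum_iY_i^2-\meanY^2}{n\meanY^2}\right)^{1/2}.
\]
The weights $w_i$ sum to one and may be negative. The index of \cite[Section~5.3]{dgg} is $2\rhat^2$, so their rule accepts $I_n(z)$ when $\rhat^2\le\alpha/2$. The index is linked to the effective sample size of Kish \cite{kish} by
\[
\neff:=\|w\|^{-2}=(\rhat^2+1/n)^{-1}.
\]
With the residuals $U_i:=X_i-\theta Y_i$ and their sum $S$, we have $X_i-\that Y_i=U_i-Sw_i$. Therefore
\begin{equation}
\label{eq:miss}
\theta\notin I_n(c)\iff |S|>c\,\|U-Sw\|.
\end{equation}

Our two settings are described by the following assumptions, which are never imposed together. In the first, the dependence on $n$ is mostly left implicit.

\begin{hyp}
\label{hyp:seq}
For each $n$, the pairs $(X_i,Y_i)$ are i.i.d.\ and integrable, with a law that may depend on $n$. We have $\E[Y_1]\ne0$ and $\theta=\E[X_1]/\E[Y_1]$. Moreover, $s_n^2:=\E[U_1^2]\in(0,\infty)$ and
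$s_n^{-2}\,\E\big[U_1^2;\,|U_1|>\varepsilon s_n\sqrt n\big]\to0$ for every $\varepsilon>0$.
\end{hyp}

This is weaker than the conditions of \cite[Theorem~3.1]{dgg}. It concerns only the residual, and it does not restrict the signal-to-noise ratio of the denominator.

\begin{hyp}
\label{hyp:mix}
We have $U_i=\sigma_iZ_i$, where $\sigma_i\ge0$ and $Z_1,\dots,Z_n$ are i.i.d.\ standard normal variables independent of $(Y_i,\sigma_i)_{i\le n}$.
\end{hyp}

The joint law of $(Y_i,\sigma_i)_{i\le n}$ is arbitrary. The residuals may thus have Student, Laplace or symmetric stable laws, with any form of heteroskedasticity. Unlike Assumption~\ref{hyp:seq}, this assumption requires them to be centered given the denominators. It implies $\theta=\E[X_i]/\E[Y_i]$ whenever this ratio exists.

\begin{example}
Assumption~\ref{hyp:mix} holds for a weighted mean, $X_i=A_iY_i$, if the outcomes $A_i$ are independent $\Nc(\theta,\tau_i^2)$ variables given the weights $Y_i$. It also holds if $X_i$ is the total of a cluster of size $Y_i$, the clusters are independent, and the outcomes are jointly Gaussian with mean $\theta$ given the sizes. The covariances within clusters are unrestricted, and $\se$ is then the cluster-robust standard error.
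\end{example}

\section{Sequences of models: how often does the rule accept a wrong interval?}
\label{sec:seq}

For $c,r>0$ and $f\ge0$, let
\[
\lambda_{c,r}(f):=\Prob\big(|Z+f|\ge1/r,\ |Z(Z+f)|\ge cf\big),\qquad
\Lambda(c,r):=\sup_{f\ge0}\lambda_{c,r}(f).
\]
The next theorem is proved in Section~\ref{proof:seq}.

\begin{thm}
\label{thm:seq}
Under Assumption~\ref{hyp:seq}, for all $c,r>0$,
\[
\limsup_{n\to\infty}\Prob\big(\meanY\ne0,\ \rhat\le r,\ \theta\notin I_n(c)\big)\le\Lambda(c,r).
\]
If $(X_1,Y_1)\sim\Nc(1,1)\otimes\Nc(f/\sqrt n,1)$ with $f>0$, the probability converges to $\lambda_{c,r}(f)$. Hence the bound cannot be lowered.
\end{thm}

\begin{example}
\label{ex:95}
At the $95\%$ level, the rule of \cite{dgg} corresponds to $c=1.96$ and $r^2=1/40$. In this case $\Lambda(c,r)=0.067\ldots$ (see Section~\ref{proof:ex}).
\end{example}

According to \cite{lmmp}, the Gaussian worst case for $c=1.96$ falls to $5\%$ when $r^{-2}$ reaches about $104.7$. By Theorem~\ref{thm:seq}, this threshold applies to every denominator allowed by Assumption~\ref{hyp:seq}.

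\medskip

The theorem bounds a joint probability. No guarantee conditional on acceptance is possible in this generality, since $\lambda_{c,r}(f)/\Prob(|Z+f|\ge1/r)\to1$ as $f\to0$. Under Assumption~\ref{hyp:mix}, by contrast, we can condition on all the denominators.

\section{Construction of nonasymptotic critical values}
\label{sec:construct}

For real $k>0$, let $T_k$ be a Student variable with $k$ degrees of freedom, and define $q_k$ by $\Prob(|T_k|>q_k)=\alpha$. Put
\[
g(t):=\frac{1-t}{q_{1/t-1}^2}\quad(0<t<1),\qquad g(0):=z^{-2},\qquad g(1):=0 .
\]
This function is continuous on $[0,1]$. For $r\ge0$, define
\begin{equation}
\label{eq:kappa}
\Psi_{n,r}(t):=g(t)+\Big(\sqrt{t-1/n}-r\Big)_+^2,\qquad
\kappa_n(r):=\min_{1/n\le t\le1}\Psi_{n,r}(t).
\end{equation}
Let $\Delta_n$ be the set of probability vectors in $\Rb^n$. For $w\in\Delta_n$, define also
\[
\kappa(w):=\min_{p\in\Delta_n}\big\{g(\|p\|^2)+\|p-w\|^2\big\}.
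\]

\begin{thm}
\label{thm:main}
Let Assumption~\ref{hyp:mix} hold, let $n\ge2$, and suppose that $z\ge1$, that is, $\alpha\le0.317\ldots$ Then, almost surely on $\{\meanY\ne0\}$,
\[
\Prob\Big(\theta\in I_n\big(\kappa_n(\rhat)^{-1/2}\big)\ \Big|\ Y_1,\dots,Y_n\Big)\ge1-\alpha .
\]
When the weights are nonnegative, $\kappa_n(\rhat)$ can be replaced by $\kappa(w)$, which is at least as large.
\end{thm}

The proof is in Section~\ref{proof:main}. To interpret \eqref{eq:kappa}, think of $1/t$ as the number of observations that carry the residual variance. When this number is small, the standard error is unstable, and $g(t)$ is small. But if these observations have little weight, the estimation error enters the fitted residuals and inflates the standard error. The second term measures this protection, which weakens as the index grows.

\medskip

The interval requires no known bounds on moments. It is bounded exactly when $\neff>1$, and it is the whole line or undefined otherwise. There is thus no conflict with the impossibility results of \cite{dufour} and \cite{dgg}.

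\section{Nonasymptotic critical values: optimality and practical guidelines}
\label{sec:sharp}

\subsection{A convexity property of Student's quantiles}

To locate the minimum in \eqref{eq:kappa}, we use the following result, proved in Section~\ref{proof:convex}.

\begin{prop}
\label{prop:convex}
For every $\alpha\in(0,1)$, the function $k\mapsto1/\log(1+q_k^2/k)$ is convex on $(0,\infty)$. Consequently, $g$ is convex on $[0,1]$, and on $(0,1)$ it satisfies
\[
-\frac{z^2+3}{2z^2}\le g'\le0 .
\]
\end{prop}

Askitis \cite{askitis} proved that beta quantiles are log-concave in the first parameter. Here this means that $\log(1+q_k^2/k)$ is convex in $k$. Proposition~\ref{prop:convex} bounds the same second derivative from the other side.

\subsection{A lower bound on valid critical values}

For a vector $w$ with $\one'w=1$, let $c^*(w)\in[0,\infty]$ be the infimum of all $c$ such that the event \eqref{eq:miss} has probability at most $\alpha$ for every deterministic choice of $\sigma_1,\dots,\sigma_n$. The smallest critical value that is valid whenever $\rhat\le r$ is then
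\[
c_n^*(r):=\sup\big\{c^*(w):\ \one'w=1,\ \|w-\one/n\|\le r\big\}.
\]
For integers $j\ge2$, put $\gamma_j:=1+g'(1/j)$.

\begin{thm}
\label{thm:sharp}
Let $n\ge2$.
\begin{enumerate}
\item If $z\ge1$, then for every $r\ge0$,
\[
\min_{\nu\in[1,n]}\Psi_{n,r}(1/\nu)\ \le\ c_n^*(r)^{-2}\ \le\ \min_{j\in\{1,\dots,n\}}\Psi_{n,r}(1/j).
\]
\item Suppose that $z^2>3$, that is, $\alpha<0.0832\ldots$ The numbers $r_j:=\gamma_j\sqrt{1/j-1/n}$ satisfy $0=r_n<\dots<r_2$. At each of them the two bounds coincide:
\[
c_n^*(r_j)^{-2}=\kappa_n(r_j)=\frac{j-1}{j\,q_{j-1}^2}+\Big(\sqrt{1/j-1/n}-r_j\Big)^2 .
\]
\item Suppose that $z^2>3$ and $w\in\Delta_n$. If the $j\ge2$ largest weights are equal and exceed all the others by at least $\gamma_j/j$, then $c^*(w)=\kappa(w)^{-1/2}$.
\end{enumerate}
\end{thm}

This is proved in Section~\ref{proof:sharp}. In the least favorable design of part~2, $j$ observations have equal large weights and equal residual variances, while the others share the remaining weight and have no noise.

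\medskip

For $j=n$, part~2 gives $c_n^*(0)=q_{n-1}\sqrt{n/(n-1)}$. This is the validity of Student's test established in \cite{bs}. Since $\gamma_j\le1$, part~3 includes every binary denominator with at least two nonzero values. Between two consecutive $r_j$, we obtain only the bracket of part~1, and we do not claim that either end of it is exact.

\subsection{A critical value without minimization}

Replacing $g$ by its tangent at $0$ gives a simple formula, proved in Section~\ref{proof:cor}.

\begin{cor}
\label{cor:simple}
If $z^2>3$, the coverage guarantee of Theorem~\ref{thm:main} holds for $I_n(c)$ with
\[
\frac1{c^2}=\left(\frac1{z^2}-\frac{z^2+3}{z^2-3}\cdot\frac1{\neff}\right)_+ .
\]
If $(z^2+3)/(z^2-3)$ is replaced by a smaller constant, the guarantee fails for some $n$ and some positive weights.
\end{cor}

The corollary also shows how the requirement on the denominator grows with the level. Suppose that $z^2\ge11$ and $\neff\ge z^4$. Applying the corollary with $z^2-2$ in place of $z^2$, we find that $I_n(z)$ misses $\theta$ with probability at most $\Prob(Z^2>z^2-2)$. This is equivalent to $e\alpha$ as $\alpha\to0$. Under Assumption~\ref{hyp:mix}, an effective sample size of order $\log^2(1/\alpha)$ therefore keeps the error of order $\alpha$, whereas the rule of thumb asks for about $2/\alpha$.

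\section{Numerical applications}
\label{sec:num}

Define $\Psi_{\infty,r}$ and $\kappa_\infty(r)$ by setting $1/n=0$ in \eqref{eq:kappa}. We show in Section~\ref{proof:cor} that
\begin{equation}
\label{eq:infty}
\kappa_n(\rhat)\ge\kappa_\infty\big(\neff^{-1/2}\big).
\end{equation}
A single table indexed by $\neff$ thus serves for all sample sizes. Letting $n\to\infty$ in part~1 of Theorem~\ref{thm:sharp} gives a lower bound on the entries of any such table. Table~\ref{tab} reports both bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$\neff$ & 5 & 10 & 20 & 40 & 100 & 400\\
\midrule
Sufficient (Theorem~\ref{thm:main}) & 4.47 & 3.12 & 2.58 & 2.31 & 2.13 & 2.02\\
Necessary (Theorem~\ref{thm:sharp}) & 4.35 & 3.10 & 2.58 & 2.31 & 2.13 & 2.02\\
Student, $\neff$ equal weights & 3.10 & 2.38 & 2.15 & 2.05 & 1.99 & 1.97\\
\bottomrule
\end{tabular}
\caption{Critical values at the $95\%$ level, rounded to two decimals. The last row is $g(1/\neff)^{-1/2}$.}
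\label{tab}
\end{table}

The bracket is narrow except when $\neff$ is very small. The last row shows that it is not enough to treat the sample as $\neff$ equally weighted observations.

\medskip

For large $n$, the boundary of the rule of thumb at the $95\%$ level is $\neff=40$, where the critical value is $2.31$. If $1.96$ is used instead, the design with $j=3$ has an error probability of about $0.107$, and Theorem~\ref{thm:main} with $\alpha=0.109$ bounds the error of every design. There is no contradiction with Example~\ref{ex:95}, because three observations carry all the variance and the Lindeberg condition fails.

\section{Conclusion}
\label{sec:conclusion}

The index of \cite{dgg} was introduced as a heuristic, but it controls the error of the delta method in a precise sense. For sequences of models, the worst case does not depend on whether the denominator is asymptotically Gaussian. In finite samples with conditionally Gaussian residuals, it is described by Student's quantiles and a one-dimensional minimization. In both settings, the threshold proposed for the $95\%$ level is too lenient to give $95\%$, and our results say how to change the threshold or the critical value.

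\medskip

These results concern the interval that is usually reported. Fieller's set \cite{fieller} remains an alternative: it is asymptotically valid under Assumption~\ref{hyp:seq} and, by \cite{bs}, valid under Assumption~\ref{hyp:mix} for $\alpha\le0.083$. We leave open the exact value of $c_n^*(r)$ between the points $r_j$, as well as an exact finite-sample theory for residuals that are correlated with the denominator.

\appendix

\section{Proofs of the results in Sections~\ref{sec:seq}, \ref{sec:construct} and~\ref{sec:sharp}}
\label{app}

Notation introduced in a subsection is local to it.

\subsection{Proof of Theorem~\ref{thm:seq}}
\label{proof:seq}

Let $u:=U/(s_n\sqrt n)$ and $y:=Y/\|Y\|$, with $y:=0$ if $Y=(Y_1,\dots,Y_n)$ is zero. Put
\[
G_n:=\one'u,\qquad A_n:=u'y,\qquad B_n:=\one'y,\qquad M_n:=B_n-A_nG_n .
\]
By the Lindeberg condition, $G_n$ converges in law to $\Nc(0,1)$, while $\max_i|u_i|\to0$ and $\|u\|^2\to1$ in probability. Since $\E\|u\|^2=1$, the last convergence also holds in $L^1$. We regard $(A_n,M_n)$ as a point of the one-point compactification $\Rb^2\cup\{\infty\}$.

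\begin{lemma}
\label{lem:indep}
If $(G_n,(A_n,M_n))$ converges in law to $(Z,\Xi)$ along a subsequence, then $Z$ and $\Xi$ are independent.
\end{lemma}

Take a subsequence along which the upper limit in the theorem is attained. By tightness, we may assume that the convergence of the lemma holds along it. On the event in the theorem, we have $w=y/B_n$ and $\|w\|=1/|B_n|$. By \eqref{eq:miss} and the Cauchy--Schwarz inequality, this event implies
\begin{equation}
\label{eq:two}
|B_n|\ge(r^2+1/n)^{-1/2},\qquad
\|u\|\,|G_n|\ge c\,\Big|\|u\|^2-\frac{G_nA_n}{B_n}\Big| .
\end{equation}
By Skorokhod's representation, we may assume that $(G_n,(A_n,M_n),\|u\|)$ converges almost surely to $(Z,\Xi,1)$. Note that $|A_n|\le\|u\|$. Suppose that \eqref{eq:two} holds infinitely often.

If $\Xi=\infty$, then $|B_n|\to\infty$, and so $|Z|\ge c$. If $\Xi=(A,M)$, then $|A|\le1$ and
\[
|M+AZ|\ge1/r,\qquad |Z(M+AZ)|\ge c|M| .
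\]
When $A=0$, this again gives $|Z|\ge c$. When $A\ne0$, we put $f:=M/A$ and divide by $|A|\le1$, which gives
\[
|Z+f|\ge1/r,\qquad |Z(Z+f)|\ge c|f| .
\]
By the lemma and the symmetry of $Z$, the resulting condition on $Z$ has conditional probability $\Prob(|Z|\ge c)$ or $\lambda_{c,r}(|f|)$ given $\Xi$. Both are at most $\Lambda(c,r)$, because the first is the limit of $\lambda_{c,r}(f)$ as $f\to\infty$. The reverse Fatou lemma gives the upper bound.

\medskip

In the Gaussian design, $Z:=\sqrt n\,\meanY-f$ is standard normal and $\theta=\sqrt n/f$. By the law of large numbers, $(\rhat,\ \that/\sqrt n,\ \se/\sqrt n)$ converges in law to
\[
\big(|Z+f|^{-1},\ (Z+f)^{-1},\ (Z+f)^{-2}\big).
\]
Hence $|\that-\theta|/\se$ converges, jointly with $\rhat$, to $|Z(Z+f)|/f$. The probability therefore tends to $\lambda_{c,r}(f)$. As $\lambda_{c,r}$ is continuous at $0$, its supremum over $f>0$ is $\Lambda(c,r)$. \hfill$\Box$

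\subsubsection{Proof of Lemma~\ref{lem:indep}}

We use the leave-one-out form of Stein's method \cite{stein}. Let $V:=(G_n,A_n,B_n)$, and let $V^{(i)}$ be the same triple computed after replacing $(u_i,Y_i)$ by $(0,0)$. It is independent of $u_i$. If $|y_i|<1$, then
\[
V^{(i)}=\bigg(G_n-u_i,\ \frac{A_n-u_iy_i}{\sqrt{1-y_i^2}},\ \frac{B_n-y_i}{\sqrt{1-y_i^2}}\bigg).
\]
Fix $H\in C_c^\infty(\Rb^3)$. Put $d_i:=(u_i^2+y_i^2)^{1/2}$ and
\[
R_i:=H(V)-H(V^{(i)})-u_i\,\partial_1H(V)-y_i\,\partial_3H(V).
\]
We claim that $|R_i|\le C\min(d_i,d_i^2)$, where $C$ depends only on $H$. For $d_i>1/2$, this holds because $H$ and its gradient are bounded. For $d_i\le1/2$, $H(V^{(i)})$ is a smooth function of $(u_i,y_i,V)$ that vanishes when $V$ is outside a fixed compact set. The claim then follows from Taylor's formula in $(u_i,y_i)$.

Since $|u_i|\le d_i$ and $\sum_id_i^2\le\|u\|^2+1$, we obtain
\[
\E\sum_i|u_iR_i|\le C\,\E\Big[\big(1\wedge\max_i|u_i|\big)\big(\|u\|^2+1\big)\Big]\to0 .
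\]
Using $\E[u_iH(V^{(i)})]=0$ and the convergence of $\|u\|^2$ in $L^1$, we conclude that
\[
\E[G_nH(V)]=\E\big[\partial_1H(V)+A_n\,\partial_3H(V)\big]+o(1).
\]

Now choose $H(x,a,b):=F(x)\varphi(a,b-ax)$, with $F\in C_c^\infty(\Rb)$ and $0\le\varphi\in C_c^\infty(\Rb^2)$. Then $\partial_1H+a\,\partial_3H=F'(x)\varphi(a,b-ax)$. Setting $\varphi(\infty):=0$ and passing to the limit gives
\[
\E\big[(ZF(Z)-F'(Z))\,\varphi(\Xi)\big]=0 .
\]
Thus, for the finite measure $\mu:=\E[\varphi(\Xi);Z\in\cdot\,]$, the distributional derivative of $e^{x^2/2}\mu(dx)$ is zero. It follows that $\mu=\E[\varphi(\Xi)]\,\Nc(0,1)$. The law of $(Z,\Xi)$ therefore has the required product form on $\Rb\times\Rb^2$. Since $Z\sim\Nc(0,1)$, the same holds on $\Rb\times\{\infty\}$ by subtraction. \hfill$\Box$

\subsection{Proof of Example~\ref{ex:95}}
\label{proof:ex}

Let $R:=\sqrt{40}$ and $c:=1.96$. Let $x_+$ be the nonnegative root of $x(x+f)=cf$; it increases with $f$. For $f\ge4c$, let $x_-$ be the smaller root of $x(f-x)=cf$; it decreases with $f$ and exceeds $c$. The event defining $\lambda_{c,r}(f)$ is the union of $\{Z\ge\max(R-f,x_+)\}$, of $\{Z\le-R-f\}$ and, only if $f\ge4c$, of a subset of $\{Z\le-x_-\}$.

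The total probability of the first two sets increases until $R-f=x_+$ and decreases afterwards. This equality holds at $f^*:=R^2/(R+c)<4c$, where
\[
\lambda_{c,r}(f^*)=\Phi\big(-cR/(R+c)\big)+\Phi(-R-f^*)=0.0672\ldots
\]
For $4c\le f\le13$, we have $x_+>1.62$ and $x_->2.40$, so $\lambda_{c,r}(f)<0.062$. For $f\ge13$, we have $x_+>1.729$ and $x_->1.96$, so $\lambda_{c,r}(f)<0.067$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

We condition on $(Y_i,\sigma_i)_{i\le n}$, so that $w$, $r:=\rhat$ and the $\sigma_i$ are fixed. Let $\kappa$ denote $\kappa_n(r)$, or $\kappa(w)$ when $w\in\Delta_n$. There is nothing to prove if $\kappa=0$. Otherwise, we must bound
\[
P:=\Prob\big(\|U-Sw\|^2<\kappa S^2\big).
\]
This event is open in $U$. By Fatou's lemma, it suffices to treat the case where all the $\sigma_i$ are positive.

As in \cite{bs}, we start from an integral formula for a Gaussian quadratic form with one negative eigenvalue. For a function $F$ on $(1,\infty)$, write
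\[
\langle F(s)\rangle:=\frac2\pi\int_0^{\pi/2}F(1/\sin^2\vartheta)\,d\vartheta .
\]
Craig's formula \cite{craig} states that $\Prob(Z^2>x)=\langle e^{-sx/2}\rangle$ for $x\ge0$. Integrating it against a chi-square law gives, for every real $k>0$,
\begin{equation}
\label{eq:craig}
\alpha=\big\langle(1+sq_k^2/k)^{-k/2}\big\rangle .
\end{equation}
Since $1+sx\le(1+x)^s$ for $s\ge1$, this yields $\alpha\ge\Prob(Z^2>k\log(1+q_k^2/k))$. Hence
\begin{equation}
\label{eq:atleast1}
k\log(1+q_k^2/k)\ge z^2\ge1 .
\end{equation}
The next two lemmas allow us to compare the integrand for $P$ with that of \eqref{eq:craig} at every $s$.

\begin{lemma}
\label{lem:det}
There are $v_1,\dots,v_n>0$ and $p\in\Rb^n$ with $\one'p=1$ such that
\[
\kappa=\|p-w\|^2+\sum_i\frac{p_i^2}{v_i},\qquad
P\le\left\langle\frac{\prod_i(1+sv_i)^{-1/2}}{\sum_i|p_i|(1+sv_i)^{-1/2}}\right\rangle .
\]
If $w\in\Delta_n$, then $p\in\Delta_n$.
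\end{lemma}

\begin{lemma}
\label{lem:jensen}
Let $\tilde p\in\Delta_n$ with $t:=\|\tilde p\|^2<1$, and let $s,v_1,\dots,v_n>0$. Put $k:=1/t-1$ and $K:=\sum_i\tilde p_i^2/v_i$. If $k\log(1+st/K)\ge1$, then
\[
\frac{\prod_i(1+sv_i)^{-1/2}}{\sum_i\tilde p_i(1+sv_i)^{-1/2}}\le(1+st/K)^{-k/2}.
\]
\end{lemma}

Take $p$ and $v$ from Lemma~\ref{lem:det}. Put $\tilde p_i:=|p_i|/\sum_j|p_j|$, so that $\tilde p_i\le|p_i|$. Let $t:=\|\tilde p\|^2\in[1/n,1]$ and $K:=\sum_i\tilde p_i^2/v_i$. As $\|p-\one/n\|^2=\|p\|^2-1/n\ge t-1/n$, the triangle inequality gives
\begin{equation}
\label{eq:triangle}
\|p-w\|\ge\big(\sqrt{t-1/n}-r\big)_+ .
\end{equation}
If $\kappa=\kappa_n(r)$, it follows that
\[
0<K\le\kappa-\|p-w\|^2\le g(t).
\]
If $w\in\Delta_n$ and $\kappa=\kappa(w)$, then $\tilde p=p$, and the same inequalities follow from the definition of $\kappa(w)$.

In both cases $t<1$, and with $k:=1/t-1$ we have $t/K\ge t/g(t)=q_k^2/k$. By \eqref{eq:atleast1}, Lemma~\ref{lem:jensen} applies for all $s\ge1$. Together with \eqref{eq:craig}, it gives
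\[
P\le\big\langle(1+sq_k^2/k)^{-k/2}\big\rangle=\alpha .
\]
Finally, \eqref{eq:triangle} holds for every $p\in\Delta_n$ with $t=\|p\|^2$. This shows that $\kappa(w)\ge\kappa_n(r)$. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:det}}

We have $\|U-Sw\|^2-\kappa S^2=U'NU$, where
\[
N:=I-w\one'-\one w'-d\,\one\one',\qquad d:=\kappa-\|w\|^2 .
\]
This form is positive definite on $\one^\perp$, and $w'Nw=-\kappa<0$. Let $D:=\mathrm{diag}(\sigma_i)$. Then $DND$ has one negative eigenvalue and $n-1$ positive eigenvalues $\lambda_1,\dots,\lambda_{n-1}$. Multiplying all the $\sigma_i$ by a constant does not change $P$, so we may assume that the negative eigenvalue is $-1$. Put $v_i:=\sigma_i^2$ and $\Pi(s):=\prod_j(1+s\lambda_j)$. Diagonalization and Craig's formula give
\begin{equation}
\label{eq:Pi}
P=\big\langle\Pi(s)^{-1/2}\big\rangle,\qquad \det(I+sDND)=(1-s)\,\Pi(s).
\end{equation}

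Multiplying an eigenvector for $-1$ by $D$ gives $p\ne0$ with $Np=-D^{-2}p$. Since $p'Np<0$, we have $\one'p\ne0$, and we normalize so that $\one'p=1$. The identity $p'Np=-p'D^{-2}p$ is then the first claim of the lemma.

Let $\tau:=w'p+d$, $a:=w+\tau\one$ and $x_i:=v_i/(1+v_i)$. The equation $Np=-D^{-2}p$ reads $p_i=x_ia_i$. If $w\in\Delta_n$, then $\sum_ix_iw_i<1=\sum_ix_i(w_i+\tau)$. Hence $\tau>0$ and $p\in\Delta_n$.

Put $M:=a'p=\sum_ix_ia_i^2$. As $M=2\tau-d$, we can write
\[
N=I-a\one'-\one a'+M\one\one' .
\]
For $s>1$ and $m=0,1,2$, let $y_i:=1/(1+sv_i)$ and $A_m:=\sum_isv_iy_ia_i^m$. The determinant formula for a perturbation of rank two gives
\begin{align*}
\det(I+sDND)\prod_iy_i
&=\det\left[I_2+\begin{pmatrix}M&-1\\-1&0\end{pmatrix}\begin{pmatrix}A_0&A_1\\A_1&A_2\end{pmatrix}\right]\\
&=(A_1-1)^2-A_0(A_2-M).
\end{align*}
Now $sv_iy_i=x_i+\delta_i$, where $\delta_i:=(s-1)x_iy_i>0$. Hence $A_1-1=\sum_i\delta_ia_i$ and $A_2-M=\sum_i\delta_ia_i^2$. By \eqref{eq:Pi} and two applications of the Cauchy--Schwarz inequality,
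\begin{align*}
(s-1)\,\Pi(s)\prod_iy_i
&=\Big(\sum_ix_i+\sum_i\delta_i\Big)\sum_i\delta_ia_i^2-\Big(\sum_i\delta_ia_i\Big)^2\\
&\ge(s-1)\Big(\sum_ix_i\Big)\Big(\sum_ix_iy_ia_i^2\Big)
\ \ge\ (s-1)\Big(\sum_i|p_i|\sqrt{y_i}\Big)^2 .
\end{align*}
Inserting this bound in \eqref{eq:Pi} proves the second claim. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:jensen}}

The function
\begin{equation}
\label{eq:h}
h_s(\xi):=\frac1{\log(1+s/\xi)}=\frac1s\int_0^1\xi^{u}(\xi+s)^{1-u}\,du
\end{equation}
is increasing and concave on $(0,\infty)$, because each weighted geometric mean in the integral is. Put $\eta_i:=\log(1+sv_i)$. Jensen's inequality with weights $\tilde p_i^2/t$ gives $\sum_i\tilde p_i^2/\eta_i\le t\,h_s(K/t)$. Therefore
\[
L:=\frac{1-t}{\sum_i\tilde p_i^2/\eta_i}\ \ge\ k\log(1+st/K)\ \ge\ 1 .
\]
By the definition of $L$, we have $\sum_i\tilde p_i^2(L+\eta_i)/\eta_i=1$. The Cauchy--Schwarz inequality then gives
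\[
\Big(\sum_i\tilde p_i\sqrt{L+\eta_i}\Big)^2\le\sum_i\eta_i .
\]
The function $x\mapsto e^{-x^2/2}$ is convex and decreasing on $[1,\infty)$, and $\sqrt{L+\eta_i}\ge1$. Hence
\[
\sum_i\tilde p_i\,e^{-(L+\eta_i)/2}\ge\exp\Big(-\frac12\sum_i\eta_i\Big).
\]
The quotient in the lemma is thus at most $e^{-L/2}\le(1+st/K)^{-k/2}$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:convex}}
\label{proof:convex}

Let $a:=k/2$. The variable $W:=\log(1+T_k^2/k)$ has density
\[
f(x)=\frac{e^{-ax}(1-e^{-x})^{-1/2}}{B(a,1/2)},\qquad x>0 .
\]
Denote its mean by $m$, its variance by $\sigma^2$, and its upper $\alpha$-quantile by $\psi(a)=\log(1+q_k^2/k)$. Define
\[
\ell:=\log f,\qquad \tau(x):=\frac1{f(x)}\int_x^\infty(y-m)f(y)\,dy>0,\qquad \rho(x):=\frac{\tau(x)}x .
\]
For these functions, a prime denotes $\partial_x$ and a dot denotes $x\,\partial_x$. We have
\[
\ell'=-a-\frac1{2(e^x-1)}<0,\qquad
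b:=x^2\ell''=\frac12\Big(\frac{x/2}{\sinh(x/2)}\Big)^2\in(0,1/2).
\]

\begin{lemma}
\label{lem:facts}
We have (i) $\sigma^2\ge m^2$; (ii) $\dot\rho\le0$ and $\rho\le\rho(0+)=2m$; and (iii) $\dot b<-2b(1-2b)$.
\end{lemma}

Since $\partial_a\ell=m-x$, we have $\partial_am=-\sigma^2$ and $\partial_a\Prob(W>x)=-\tau f$. Implicit differentiation gives $\partial_a\psi=-\tau(\psi)$ and $\partial_a^2\psi=\chi(\psi)$, where $\chi:=\tau\tau'-\partial_a\tau$. Hence $1/\psi$ is convex in $a$ provided that
\[
R(x):=\big(2\tau^2/x-\chi\big)f\ge0\qquad\text{for all }x>0 .
\]

We first check that $R$ vanishes at $0$ and at $\infty$. By the definition of $\tau$,
\begin{equation}
\label{eq:ode}
\tau'+\ell'\tau=m-x .
\end{equation}
Near $0$, we have $f=O(x^{-1/2})$, $\tau=O(x)$ and $\tau'=O(1)$. Near $\infty$, $\tau$ and $\tau'$ are $O(x)$, and $f$ decays exponentially. Finally,
\[
f\,\partial_a\tau=\int_x^\infty\big(\sigma^2-(y-m)^2\big)f(y)\,dy-(m-x)\tau f
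\]
tends to $0$ at both ends. Thus $R(0+)=R(\infty)=0$.

Differentiating \eqref{eq:ode} in $x$ and in $a$ gives
\[
\tau''+\ell'\tau'=-1-\ell''\tau,\qquad(\partial_a\tau)'+\ell'\,\partial_a\tau=\tau-\sigma^2 .
\]
Consequently $\chi'+\ell'\chi=\tau'^2-2\tau-\ell''\tau^2+\sigma^2$. Using \eqref{eq:ode} again, with $\tau'=\rho+\dot\rho$, we find
\[
J:=R'/f=-\dot\rho^2-(1-b)\rho^2+2m\rho-\sigma^2 .
\]
Equation \eqref{eq:ode} also reads $\dot\rho=m-x-(1+x\ell')\rho$, from which $\ddot\rho=(1-b)\rho-m-x\ell'\dot\rho$. Therefore
\[
\dot J=2x\ell'\dot\rho^2-4\dot\rho\,\big((1-b)\rho-m\big)+\dot b\rho^2 .
\]

Put $\varepsilon:=-\dot\rho/\rho$ and $\zeta:=1-m/\rho$. By (ii), $\varepsilon\ge0$ and $\zeta\le1/2$. The latter gives $\zeta-b\le\zeta(1-2b)$. At any point where $J\ge0$, (i) gives $\varepsilon^2+\zeta^2\le b$, and hence $2\varepsilon\zeta\le b$. At such a point, (iii) and $\ell'<0$ imply
\[
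\dot J/\rho^2<4\varepsilon(\zeta-b)-2b(1-2b)\le(4\varepsilon\zeta-2b)(1-2b)\le0 .
\]
So $R'$ changes sign at most once, and only from positive to negative. Since $R$ vanishes at both ends, $R\ge0$. This proves the first assertion.

\medskip

With $h_1$ as in \eqref{eq:h}, we have $\xi(k):=k/q_k^2=h_1^{-1}(1/\psi)$. The function $h_1^{-1}$ is convex and increasing, so $\xi$ is convex. Since $g(t)=t\,\xi(1/t-1)$, we get $g''(t)=t^{-3}\xi''(1/t-1)\ge0$. As $g\ge0=g(1)$, convexity gives $g'\le0$. Finally, the expansion $q_k=z+(z^3+z)/(4k)+O(k^{-2})$ \cite[26.7.5]{as} gives
\begin{equation}
\label{eq:tangent}
g(t)=\frac1{z^2}-\frac{z^2+3}{2z^2}\,t+O(t^2)\qquad(t\to0).
\end{equation}
The lower bound on $g'$ follows by convexity. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:facts}}

(i) The binomial series of $(1-e^{-x})^{-1/2}$ has positive coefficients, so $f$ is a mixture of exponential densities. Thus $W$ has the law of $\Theta E$, where $E$ is a standard exponential variable independent of $\Theta$. Then $\E[W^2]=2\E[\Theta^2]\ge2m^2$.

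\medskip

(ii) We have $\tau f=\int_0^x(m-y)f(y)\,dy$, and $f(x)\sim Cx^{-1/2}$ at $0$. Hence $\rho(0+)=2m$. For $\lambda>0$, the function $(\rho-\lambda)xf$ vanishes at $0$ and at $\infty$. Its derivative is $f$ times
\[
m-x-\lambda+\lambda\Big(ax+\frac{x}{2(e^x-1)}\Big).
\]
This expression is convex in $x$, because $x/(e^x-1)$ is. If $\rho(x_1)<\lambda<\rho(x_2)$ for some $x_1<x_2$, it would take the signs $-,+,-$ in this order, which is impossible. So $\rho$ is nonincreasing.

\medskip

(iii) With $y:=x/2$, we have $\dot b=2b(1-y\coth y)$. The claim is therefore the known Wilker-type inequality $y\coth y+y^2/\sinh^2y>2$. After multiplication by $\sinh^2y$, the difference of its two sides is
\[
\frac x4\sinh x+\frac{x^2}4-(\cosh x-1)=\sum_{i\ge3}\frac{(i-2)\,x^{2i}}{2\,(2i)!}>0 .
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{proof:sharp}

Let $e_j\in\Delta_n$ be the uniform vector on the first $j$ coordinates, and suppose that $w_1=\dots=w_j$. Take $\sigma_i=1$ for $i\le j$ and $\sigma_i=0$ for $i>j$. Then $U-Se_j$ is orthogonal to $e_j-w$, so
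\[
\frac{\|U-Sw\|^2}{S^2}=\frac{\|U-Se_j\|^2}{S^2}+\|e_j-w\|^2 .
\]
The first term on the right has the law of $(1-1/j)/T_{j-1}^2$ if $j\ge2$, and it is zero if $j=1$. The event \eqref{eq:miss} thus has probability greater than $\alpha$ whenever $c^{-2}>g(1/j)+\|e_j-w\|^2$. In other words,
\begin{equation}
\label{eq:lower}
c^*(w)^{-2}\le g(1/j)+\|e_j-w\|^2 .
\end{equation}

\textbf{Part 1.} The left inequality follows from Theorem~\ref{thm:main}, since $\kappa_n$ is nonincreasing. For the right one, let $w$ be the point of the segment from $\one/n$ to $e_j$ at distance $\min(r,\sqrt{1/j-1/n})$ from $\one/n$. The right side of \eqref{eq:lower} is then $\Psi_{n,r}(1/j)$.

\medskip

\textbf{Part 2.} By Proposition~\ref{prop:convex} and $z^2>3$, we have $0<\gamma_j\le1$, and $\gamma_j$ is nonincreasing in $j$. This gives the ordering of the $r_j$. On $(1/n,1)$, the derivative
\[
\Psi_{n,r}'(t)=g'(t)+\Big(1-\frac r{\sqrt{t-1/n}}\Big)_+
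\]
is nondecreasing. For $2\le j<n$ and $r=r_j$, it vanishes at $t=1/j$. For $r=r_n=0$, it is positive. In each case $\Psi_{n,r_j}$ is minimal at $1/j$, so the two bounds of part~1 agree.

\medskip

\textbf{Part 3.} Order the weights decreasingly. By the convexity of $g$, for $p\in\Delta_n$,
\[
g(\|p\|^2)+\|p-w\|^2\ \ge\ g(1/j)-g'(1/j)/j+\|w\|^2+\big(\gamma_j\|p\|^2-2w'p\big),
\]
with equality at $p=e_j$. The last bracket is convex in $p$. Its partial derivatives at $e_j$ equal $2(\gamma_j/j-w_1)$ for $i\le j$, and they equal $-2w_i\ge2(\gamma_j/j-w_1)$ for $i>j$. It is therefore minimal over $\Delta_n$ at $e_j$. Hence $\kappa(w)=g(1/j)+\|e_j-w\|^2$, and the claim follows from \eqref{eq:lower} and Theorem~\ref{thm:main}. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:simple}}
\label{proof:cor}

Write $r:=\rhat$ and $\omega:=\|w\|=(r^2+1/n)^{1/2}$. For $t>\omega^2$,
\[
\sqrt{t-1/n}-r=\frac{t-\omega^2}{\sqrt{t-1/n}+r}\ge\sqrt t-\omega .
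\]
This proves \eqref{eq:infty}. Let $\gamma:=(z^2-3)/(2z^2)\in(0,1)$. By Proposition~\ref{prop:convex}, $g(t)\ge z^{-2}-(1-\gamma)t$. Hence
\[
\kappa_\infty(\omega)\ge z^{-2}+\min_{t\ge0}\big\{(\sqrt t-\omega)_+^2-(1-\gamma)t\big\}
=z^{-2}-\frac{1-\gamma}{\gamma}\,\omega^2 ,
\]
where the minimum is attained at $\sqrt t=\omega/\gamma$. Since $(1-\gamma)/\gamma=(z^2+3)/(z^2-3)$, the guarantee follows from Theorem~\ref{thm:main}.

For the converse, take the weights used in part~1 of Theorem~\ref{thm:sharp}, with $n=j^2$ and $r=\gamma/\sqrt j$. They are positive for large $j$, and $\omega^2=\gamma^2/j+1/j^2$. By \eqref{eq:lower} and \eqref{eq:tangent}, as $j\to\infty$,
\[
c^*(w)^{-2}\le z^{-2}-\frac{1-\gamma}j+\frac{(1-\gamma)^2}j+O(j^{-2})
=z^{-2}-\frac{1-\gamma}\gamma\,\omega^2+O(\omega^4).
\]
For large $j$, any smaller constant thus gives a critical value below $c^*(w)$. \hfill$\Box$

\end{document}
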